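# Slow growth of the norm drives local search into wide flat minima of the binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost all solutions of the binary perceptron are isolated, and simulated annealing on the number of errors is observed to freeze before it finds one. Baldassi, Pittorino and Zecchina proposed that local search succeeds on a smooth loss whose scale, the effective norm of the weights, is increased gradually. We prove that this mechanism works. For the exponential loss and up to $N/50$ random patterns, every descent through local minima of increasing norm ends at an exact solution. At every load, simulated annealing from an arbitrary starting point comes within an additive constant of the largest possible margin, in almost linearly many steps. The solutions found lie in wide flat minima, whereas a large initial norm creates traps with errors at chance level. For the cross-entropy loss, we prove that a greedy sweep with increasing norm also ends in a wide flat minimum.

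## 1. Introduction

Neural networks are trained by local moves on a non-convex loss, and it is rarely understood why these moves suffice. The binary perceptron is the simplest model in which they seem bound to fail. Its typical solutions are isolated at every positive load (Huang and Kabashima, 2014; for proofs see Perkins and Xu, 2021; Abbe et al., 2021; Gong and Li, 2026). Mean-field theory predicts that simulated annealing on the number of errors freezes at positive error (Horner, 1992).

Baldassi, Pittorino and Zecchina (2019), hereafter BPZ, proposed a way out. By a replica calculation, they found that typical minimizers of the cross-entropy lie in rare wide flat minima (WFM) when its scale $\gamma$ is moderate, and that this property is lost as $\gamma\to\infty$. They suggested that a local search which starts at small $\gamma$ and raises it gradually would enter a WFM and stay there. Their simulations support this. An equilibrium calculation cannot establish it, since local search ends in local minima that may be unrelated to the typical ones.

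Here we control all the local minima, and obtain the following results.

(i) For the exponential loss at load $\alpha\le1/50$, every descent that doubles $\gamma$ at each local minimum ends at a solution with positive margin. The starting point and the order of the flips are arbitrary (Theorem 1).

(ii) At every load and every fixed temperature, simulated annealing with a slow geometric schedule for $\gamma$ reaches the largest possible margin, up to an additive constant independent of the load (Theorem 2).

(iii) The solutions found lie in WFM (Theorem 3).

(iv) The schedule must start at a small norm. The largest safe initial value of $\gamma$ is $\alpha^{-1/2}$, up to a logarithmic factor (Theorems 1 and 4).

(v) At small load, the conclusion of (i) holds for the cross-entropy with a very small quadratic correction. For the unmodified cross-entropy, a greedy sweep succeeds (Theorems 5 and 6).

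Efficient algorithms for this model are known. They include multiscale majority (Kim and Roche, 1998; Abbe et al., 2022), linear programming with rounding (Li et al., 2024), and message passing with spectral rounding, which reaches $\alpha\approx0.762$ (Zhang and Sun, 2026; see also Huang et al., 2026). We do not improve that load. Those algorithms are purpose-built, whereas our results concern the loss landscape and the standard dynamics on it. Monte Carlo methods with a modified loss have been studied by physics methods (Barbier, 2026). We know of no earlier proof that an ordinary Metropolis chain finds exact solutions at positive load.

Several tools are borrowed. Greedy choices guided by an exponential potential appear in Bansal and Spencer (2020), and soft margins in Lyu and Li (2020). Lemma 2 is an inequality in the style of Kashin (1977), and Zhang and Sun (2026) use a related one. At positive temperature we use the fluctuation identity of Jarzynski (1997). Like Liu et al. (2024), we rely on local stationarity in place of mixing.

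## 2. Local minima spread the loss over many patterns

### 2.1 The model and its soft margin

Let $\xi^1,\dots,\xi^M$ be independent and uniform in $\{-1,1\}^N$, with $M=\lfloor\alpha N\rfloor$. The random labels are absorbed into the patterns. The stabilities and the margin of $w\in\{-1,1\}^N$ are
$$h_\mu(w)=\frac{\xi^\mu\cdot w}{\sqrt N},\qquad \kappa(w)=\min_\mu h_\mu(w).$$
A *solution* is a configuration with $\kappa(w)>0$, and $\kappa_{\max}=\max_w\kappa(w)$. We write $\langle\cdot\rangle$ for the average over $\mu$, and $x_\pm=\max\{\pm x,0\}$. The constants $c,C>0$ are universal and may change from line to line. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\alpha$.

The exponential loss and its *soft margin* are
$$L_\gamma(w)=\langle e^{-\gamma h}\rangle,\qquad \kappa_\gamma(w)=-\gamma^{-1}\ln L_\gamma(w).$$
The parameter $\gamma$ multiplies the weights, so it plays the role of their norm. We have
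$$\kappa\le\kappa_\gamma\le\min\{\langle h\rangle,\ \kappa+\gamma^{-1}\ln M\}.\tag{1}$$

Pattern $\mu$ carries a share $\lambda_\mu=e^{-\gamma h_\mu}/(ML_\gamma)$ of the loss. Define
$$\bar h=\sum_\mu\lambda_\mu h_\mu,\qquad \mathcal K=\sum_\mu\lambda_\mu\ln(M\lambda_\mu),\qquad \rho=\sqrt M\,\|\lambda\|_2\ge1 .$$
Both $\mathcal K$ and $\rho$ measure how concentrated the loss is, and $0\le\mathcal K\le\min\{2\ln\rho,\ln M\}$ by Jensen's inequality. Direct computation gives, at fixed $w$,
$$\kappa_{2\gamma}=\kappa_\gamma-\frac{\ln\rho}{\gamma},\qquad \kappa_\gamma=\bar h+\frac{\mathcal K}{\gamma},\qquad \partial_\gamma\kappa_\gamma=-\frac{\mathcal K}{\gamma^2}.\tag{2}$$
Increasing the norm therefore costs little soft margin when the loss is spread out.

### 2.2 A concentrated loss can be decreased by one flip

Let $\Delta_i$ be the change of $\kappa_\gamma$ when $w_i$ is flipped, so that $|\Delta_i|\le2/\sqrt N$. Put $F=\sum_i(\Delta_i)_+$. We call $w$ a *local minimum* if no single flip decreases the loss, that is, if $F=0$.

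**Lemma 1.** *For any patterns, any $w$ and any $\gamma>0$, the vector $g=\sum_\mu\lambda_\mu\xi^\mu$ satisfies*
$$\kappa_{\max}\le\frac{\|g\|_1}{\sqrt N}\le\bar h+2\gamma+F.$$
*Moreover, $\bar h\ge-\gamma-F/2$.*

*Proof.* Put $\delta=2\gamma/\sqrt N$. Flipping $w_i$ multiplies the loss by $\sum_\mu\lambda_\mu e^{\delta w_i\xi^\mu_i}$, which is at most $e^{\delta w_ig_i+\delta^2/2}$ by Hoeffding's lemma. Hence
$$\Delta_i\ge-\frac{2w_ig_i}{\sqrt N}-\frac{2\gamma}N .$$
Since $w\cdot g=\sqrt N\,\bar h$, summing over all $i$ gives $F\ge-2\bar h-2\gamma$. Summing only over those $i$ with $w_ig_i<0$ gives $F\ge\|g\|_1/\sqrt N-\bar h-2\gamma$. Finally, every $w'$ satisfies $\kappa(w')\le w'\cdot g/\sqrt N\le\|g\|_1/\sqrt N$. ∎

The next lemma, proved in Appendix A, shows that random patterns cannot cancel in $g$.

**Lemma 2.** *The following hold w.h.p.*

*(a) $\langle h(w)\rangle\le\alpha^{-1/2}$ for every $w$.*

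*(b) If $\alpha\le1/50$, then $\|\sum_\mu u_\mu\xi^\mu\|_1$ is at least $\frac12N\|u\|_2$ for all $u\ge0$, and at least $\frac25N\|u\|_2$ for all $u\in\mathbb R^M$.*

*(c) If $\alpha>1/50$, the bound $\frac25N\|u\|_2$ holds for all $u\ge0$ with $16t_\alpha\|u\|_1\le\sqrt N\|u\|_2$, where $t_\alpha=\sqrt{2\ln(512\alpha)}$.*

Combining the two lemmas with $u=\lambda$ gives, simultaneously for all $w$ and $\gamma$,
$$\rho\le2\sqrt\alpha\,(\kappa_\gamma+2\gamma+F)\qquad\text{if }\alpha\le1/50.\tag{3}$$
For larger loads it gives $\rho\le\sqrt\alpha\max\{16t_\alpha,\frac52(\alpha^{-1/2}+2\gamma+F)\}$. Set $\gamma_*=\max\{2,\sqrt{2(\ln\alpha)_+}\}$. At every load we then have
$$\rho\le C(1+\sqrt\alpha)(\gamma+F)\qquad\text{if }\gamma\ge\gamma_*.\tag{4}$$

These bounds contain the mechanism. At any local minimum, doubling $\gamma$ costs $O(\ln\gamma/\gamma)$ in soft margin. Along a geometric sequence these costs have a finite sum that does not depend on $N$.

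## 3. Slow growth of the norm leads to wide flat minima

### 3.1 Every annealed descent ends at a solution

Put $\gamma_j=2^j\gamma_0$. An *annealed descent* is any sequence $w^0,w^1,\dots$ in which $w^j$ is a local minimum of $L_{\gamma_j}$, and $L_{\gamma_j}(w^j)\le L_{\gamma_j}(w^{j-1})$ for $j\ge1$. One obtains such a sequence by making improving flips in any order, and doubling $\gamma$ whenever none is left.

**Theorem 1.** *Let $\alpha\le1/50$. W.h.p., every annealed descent with $\gamma_0\ge1/2$ satisfies*
$$\kappa(w^j)\ \ge\ \frac1{2\sqrt\alpha}-2\gamma_0-\frac32\qquad\text{whenever }\gamma_j\ge25\ln M.$$
*For $\gamma_0=1/2$, every annealed descent thus reaches a solution with margin greater than $1$.*

*Proof.* Write $b=1/(2\sqrt\alpha)>3.5$ and $x_j=\kappa_{\gamma_j}(w^j)$. By (3) and $\rho\ge1$ we have $x_0\ge b-2\gamma_0$. By (2) and (3),
$$x_{j+1}\ge\phi_j(x_j),\qquad \phi_j(x)=x-\frac1{\gamma_j}\ln\frac{x+2\gamma_j}b .$$
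The map $\phi_j$ is increasing where $x+2\gamma_j\ge2$.

Put $a_k=\gamma_k^{-1}\ln\big(1+2(\gamma_k-\gamma_0)/b\big)$, so that $a_0=0$. Since $\ln(1+sz)\le s\ln(1+z)$ for $s=2\gamma_0\ge1$ and $z\ge0$,
$$a_k\le2^{1-k}\ln\Big(1+\frac{2^k-1}{3.5}\Big).$$
For $k\ge3$ the argument of this logarithm is at most $\frac38 2^k$. Therefore
$$\sum_ka_k\le\ln\tfrac97+\tfrac12\ln\tfrac{13}7+2\ln2-\tfrac12\ln\tfrac83<1.46 .$$

Let $y_j=b-2\gamma_0-\sum_{k<j}a_k$. Then $y_j+2\gamma_j\ge2$ and $\phi_j(y_j)\ge y_{j+1}$, so $x_j\ge y_j$ by induction. The claim follows from (1). ∎

### 3.2 Simulated annealing nearly maximizes the margin at every load

Give each weight an independent Poisson clock of rate one. When clock $i$ rings at time $t$, flip $w_i$ with probability $\min\{1,e^{\beta N\Delta_i}\}$, where $\Delta_i$ is evaluated at
$$\gamma_t=2^{\,t/\tau-1}.$$
This is the Metropolis chain for the energy $(N/\gamma_t)\ln L_{\gamma_t}$ at inverse temperature $\beta$. For $\beta=\infty$ it accepts exactly the flips that do not increase the loss.

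**Theorem 2.** *Fix $\alpha>0$ and $\beta\in(0,\infty]$. Let $\tau\ge\ln^2N$, and let $T$ be any deterministic time with $\gamma_T\ge\ln^2N$. For any initial configuration, which may depend on the patterns, w.h.p.*
$$\kappa(w_T)\ \ge\ \kappa_{\max}-C\,(1+1/\beta).$$

The proof is in Appendix B. The fastest permitted schedule proposes $O(N\ln^2N\ln\ln N)$ flips.

Theorem 1 gives $\kappa_{\max}\ge1/(2\sqrt\alpha)-5/2$ at small load. Simulated annealing therefore finds an exact solution at every fixed temperature once $\alpha$ is small enough. At large load, Appendix B shows that $\kappa_{\max}\le2-\sqrt{2\ln\alpha}$. The ratio between the margin found and the optimal one thus tends to $1$, both as $\alpha\to0$ and as $\alpha\to\infty$.

### 3.3 The solutions lie in wide flat minima

The Hamming ball of radius $DN$, with $D\le1/2$, has $e^{N(H(D)+o(1))}$ points, where $H$ is the binary entropy. Following BPZ, we regard a solution as wide and flat if the solutions around it nearly saturate this count at small $D$. The link between margin and flatness was predicted by Baldassi et al. (2021). Here it follows from the annealing argument itself (Appendix C).

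**Theorem 3.** *Fix $\alpha,\kappa>0$. For every sufficiently small fixed $D>0$, w.h.p. every configuration with margin at least $\kappa$ has at least*
$$\exp\Big\{N\big[H(D)-e^{-\kappa^2/(300D)}\big]\Big\}$$
*solutions within Hamming distance $DN$.*

The local entropy thus agrees with its upper bound to all orders in $D$. This applies to the positive-margin outputs of Theorems 1, 2, 5 and 6.

### 3.4 A large initial norm creates traps

At small load, Theorem 1 allows any $\gamma_0$ between $1/2$ and $1/(5\sqrt\alpha)$. This range cannot be extended much.

**Theorem 4.** *For all sufficiently small $\alpha$, w.h.p. there is a configuration $w^\circ$ with the following property. Start at $w^\circ$ with $\gamma_0\ge\alpha^{-1/2}\ln(1/\alpha)$, make only flips that do not increase the current loss, and double $\gamma$ only at local minima. Then at least $49\%$ of the patterns are misclassified at all times. The same holds for the cross-entropy of Section 4, with any nondecreasing schedule starting at such a $\gamma_0$.*

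The proof is in Appendix D.

### 3.5 The symmetric perceptron

The same argument applies to the constraints $|h_\mu|\le\kappa$. For small $\kappa$, stable algorithms face a barrier at loads of order $\kappa^2\ln(1/\kappa)$ (Gamarnik et al., 2022). Greedy flips reach loads of order $\kappa^2$.

**Corollary.** *Let $\alpha\le1/50$. W.h.p., every annealed descent for the loss $\langle\cosh\gamma h\rangle$ with $\gamma_0=1/(10\sqrt\alpha)$ satisfies $\max_\mu|h_\mu(w^j)|\le20\sqrt\alpha$ once $\gamma_j\ge\ln^2N$.*

*Proof.* Write $L_j$ for the loss of $w^j$ at $\gamma_j$. Apply Lemma 1 to the $2M$ patterns $\pm\xi^\mu$, for which $\bar h\le0$. Lemma 2(b), with $u_\mu=-\sinh(\gamma_jh_\mu)/(ML_j)$, gives
$$\langle\sinh^2\gamma_jh\rangle\le25\alpha\gamma_j^2L_j^2=4^{j-1}L_j^2 .$$
Since $L_0^2\le1+\langle\sinh^2\gamma_0h\rangle$, we get $L_0^2\le4/3$. Also $L_{j+1}\le1+2\langle\sinh^2\gamma_jh\rangle\le\frac32 4^jL_j^2$.

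Thus $z_j=\frac32 4^{j+1}L_j$ satisfies $z_{j+1}\le z_j^2$ and $z_0<e^{1.95}$. It follows that $|h_\mu|\le1.95/\gamma_0+\ln(2M)/\gamma_j$. ∎

## 4. The cross-entropy loss

The loss used by BPZ is, up to rescaling, $\langle\ell(\gamma h)\rangle$ with $\ell(x)=\ln(1+e^{-x})$. It has the exponential tail on well-classified patterns, but grows only linearly on errors. A few very deep errors can then go unnoticed until the norm is large. A very small quadratic correction removes this difficulty.

**Theorem 5.** *Let $\alpha\le10^{-4}$ and $\gamma_0=1/(48\sqrt\alpha)$. The following hold w.h.p.*

*(a) Every local minimum of $\langle\ell(\gamma_0h)\rangle$ misclassifies at most a fraction $36\,e^{-1/(192\alpha)}$ of the patterns.*

*(b) Let $\psi=\ell+\varepsilon\ell^2$ with $e^{-1/(1536\alpha)}\le\varepsilon\le1$. Every annealed descent for $\langle\psi(\gamma h)\rangle$ has margin at least $1/(16\sqrt\alpha)-o(1)$ at the first stage with $\gamma_j\ge\ln^2N$.*

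Without the correction, we show that a natural dynamics never creates deep errors.

**Theorem 6.** *Start from any configuration independent of the patterns. For $i=1,2,\dots$, flip $w_i$ if this decreases $\langle\ell(\gamma_ih)\rangle$, where $\gamma_i=(1-2i/N)^{-1}$. Stop after the first step with $\gamma_i\ge\ln^2N$. For all sufficiently small $\alpha$, the output has margin at least $c/\sqrt\alpha$ w.h.p.*

Both proofs are in Appendix E.

## Conclusions and future directions

In the binary perceptron, raising the norm gradually turns local search into an exact learning algorithm, and the solutions it finds are wide and flat. No mixing is needed, because every local minimum at one norm is a good starting point for the next.

Three questions remain open. For the unmodified cross-entropy we have proved exact learning only for the schedule of Theorem 6, and not for arbitrarily slow annealing. The loads at which we guarantee a positive margin are well below those reached in simulations. Finally, our proofs do not cover the two-layer networks of BPZ, in which saturated hidden units can remove a pattern from the gradient.

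## Appendix A. Proof of Lemma 2

We have $\max_w\langle h\rangle=(M\sqrt N)^{-1}\sum_i|\sum_\mu\xi^\mu_i|$. Its mean tends to $\sqrt{2/(\pi\alpha)}$ and its variance is at most $1/M$. This proves (a).

For a compact set $U$ of unit vectors, put $Z=\min_{u\in U}N^{-1}\|\sum_\mu u_\mu\xi^\mu\|_1$. Changing the entry $\xi_i^\mu$ raises $Z$ by at most $2|u^*_\mu|/N$, where $u^*$ is a minimizer. The Efron–Stein inequality gives $\operatorname{Var}Z\le4/N$.

For unit $u$, Khintchine's inequality gives $\mathbb E|\sum_\mu u_\mu\xi_i^\mu|\ge1/\sqrt2$ (Szarek, 1976). Symmetrization over the columns and the contraction principle (Boucheron et al., 2013, Chapter 11) then give
$$\mathbb EZ\ge\frac1{\sqrt2}-\frac2{\sqrt N}\,\mathbb E\max_{u\in U}u\cdot Y,\qquad Y_\mu=N^{-1/2}\sum_i\xi_i^\mu .$$
The last expectation is at most $\sqrt M$ for the whole sphere, and at most $\mathbb E\|Y_+\|_2\le\sqrt{M/2}$ for its nonnegative part. For $\alpha\le1/50$ this gives $\mathbb EZ\ge0.42$ and $\mathbb EZ\ge0.507$ respectively, proving (b).

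In case (c), use $u\cdot Y\le t_\alpha\|u\|_1+\|(Y-t_\alpha)_+\|_2$. Hoeffding's inequality gives $\mathbb E(Y_\mu-t_\alpha)_+^2\le2e^{-t_\alpha^2/2}=1/(256\alpha)$. The expectation is therefore at most $\sqrt N/8$, and $\mathbb EZ\ge0.45$. ∎

## Appendix B. Simulated annealing: proof of Theorem 2

Fix patterns satisfying Lemma 2. Let $X_t=\kappa_{\gamma_t}(w_t)$, so that $-\sqrt N\le X_t\le\alpha^{-1/2}$. Let $Q_t$ be the sum of the increments $\Delta_i$ of the flips accepted up to time $t$. Integrals in $\gamma$ are taken along the trajectory. By (2),
$$dX=dQ-\mathcal K\gamma^{-2}\,d\gamma.\tag{5}$$
The drift of $Q$ is
$$A_t=\sum_i\Delta_i\min\{1,e^{\beta N\Delta_i}\}\ge F_t-1/\beta,$$
because $xe^{-\beta Nx}\le1/(\beta N)$ for $x\ge0$. The martingale $B_t=Q_t-\int_0^tA_s\,ds$ has variance at most $4$ per unit time.

### B.1 The chain is close to a local minimum on average

Lemma 1 and $\bar h\le X$ give $F\ge-2X-2\gamma$. For large $N$, the last term of (5) has rate at most $1$. Hence
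$$\frac d{dt}\mathbb EX_t\ge-2\,\mathbb EX_t-2\gamma_t-1-1/\beta ,$$
and so $\mathbb EX_t\ge-\gamma_t-1-1/\beta$ for all $t\ge\tau$.

For $j\ge0$, let $\bar F_j$ be the time average of $F$ over $[(j+1)\tau,(j+2)\tau]$, during which $2^j\le\gamma\le2^{j+1}$. By (5), the increment of $Q$ over this interval is at most $\alpha^{-1/2}-X_{(j+1)\tau}+\ln M$. Thus $\bar F_j\le1/\beta+Z_j$, where
$$Z_j=\frac{\alpha^{-1/2}-X_{(j+1)\tau}+\ln M+|B_{(j+2)\tau}-B_{(j+1)\tau}|}{\tau}\ge0 .$$
Since $\tau\ge\ln^2N$, we have $\mathbb EZ_j\le2^j\,o(1)$ uniformly in $j$. So $\sum_j4^{-j}Z_j\to0$ in probability, and w.h.p.
$$\frac1{\gamma_*-1}\int_1^{\gamma_*}F\,d\gamma+\int_1^\infty\frac F{\gamma^3}\,d\gamma\le\frac C\beta+o(1).\tag{6}$$

### B.2 Thermal moves cannot accumulate a large loss

Suppose $\beta<\infty$. The jump rates satisfy $r_s(w,w')e^{-\beta N\Delta}=r_s(w',w)$, where $\Delta$ is the increment from $w$ to $w'$. Therefore $v_s(w)=\mathbb E[e^{-\beta N(Q_T-Q_s)}\mid w_s=w]$ solves
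$$-\partial_sv_s(w)=\sum_{w'}\big[r_s(w',w)v_s(w')-r_s(w,w')v_s(w)\big].$$
The right side sums to zero over $w$. Hence $\sum_wv_s(w)=2^N$, and $\mathbb Ee^{-\beta N(Q_T-Q_s)}\le2^N$ for every $s\le T$.

Let $p$ equal $0$ for $\gamma\le1$, equal $(\gamma-1)/(\gamma_*-1)$ on $[1,\gamma_*]$, and equal $1$ afterwards. Then $\int_0^Tp\,dQ=\int_0^T(Q_T-Q_s)\,dp_s$ is an average of such increments. By the inequalities of Jensen and Markov,
$$\int_0^Tp\,dQ\ge-1/\beta\tag{7}$$
with probability at least $1-(2/e)^N$. For $\beta=\infty$, (7) holds because $Q$ is nondecreasing.

### B.3 The final margin

Integrate $d(pX)$ using (5). On $[1,\gamma_*]$ we have $X=\bar h+\mathcal K/\gamma$ and $p\le\gamma\,dp/d\gamma$, so the terms containing $\mathcal K$ contribute a nonnegative amount there. With (7), this gives
$$X_T\ge-\frac1\beta+\frac1{\gamma_*-1}\int_1^{\gamma_*}\bar h\,d\gamma-\int_{\gamma_*}^{\gamma_T}\frac{\mathcal K}{\gamma^2}\,d\gamma .$$
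For $\gamma\ge\gamma_*$, (4) gives $\mathcal K\le C+\gamma_*^2/2+2\ln\gamma+2F/\gamma$. By (6), the last integral is at most $\gamma_*/2+C(1+1/\beta)$.

If $\alpha\le e^2$, then $\gamma_*=2$. Lemma 1 gives $\bar h\ge\kappa_{\max}-4-F$ on $[1,2]$, and (6) yields $X_T\ge\kappa_{\max}-C(1+1/\beta)$.

If $\alpha>e^2$, use $\bar h\ge-\gamma-F/2$ instead. This yields $X_T\ge-\gamma_*-C(1+1/\beta)$, and it remains to bound $\kappa_{\max}$. For fixed $w$, the central limit theorem gives
$$\lim_{N\to\infty}\mathbb P(h_\mu<2-\gamma_*)\ge\frac{e^{-(\gamma_*-1)^2/2}}{\sqrt{2\pi}}>\frac{1.7}\alpha .$$
Since $2e^{-1.7}<1$, a union bound over $w$ gives $\kappa_{\max}\le2-\gamma_*$ w.h.p.

In both cases, (1) gives $\kappa(w_T)\ge X_T-o(1)$. ∎

## Appendix C. Local entropy: proof of Theorem 3

Assume Lemma 2, and set
$$\gamma=\frac\kappa{16D},\qquad\theta=e^{\kappa\gamma/16},\qquad\eta=\frac1{\theta\sqrt\alpha},\qquad D'=D-2\eta .$$
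Let $\kappa(w)\ge\kappa$, and obtain $w'$ by flipping each weight of $w$ independently with probability $D'$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we find for $D\le1/16$ and large $N$ that
$$\mathbb E\,e^{-\gamma h_\mu(w')}\le e^{-\gamma(1-2D')h_\mu(w)+4D\gamma^2}\le e^{-5\gamma\kappa/8}.$$
For small $D$, Markov's inequality gives $\kappa_\gamma(w')\ge\kappa/2$ with probability at least $1/2$. So at least $e^{N(H(D')-o(1))}$ configurations at distance $(D'+o(1))N$ from $w$ have this property.

We repair each of them. At scale $2^j\gamma$, make flips with $\Delta_i>\theta/N$ until none is left, and then double the scale. At each doubling $F\le\theta$, so (4) gives $\rho\le C_\alpha2^j\gamma\theta$, with $C_\alpha$ depending only on $\alpha$. By (2), all the doublings together cost at most
$$\frac2\gamma\ln(2C_\alpha\gamma\theta)=\frac\kappa8+\frac2\gamma\ln(2C_\alpha\gamma)\le\frac\kappa4$$
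for small $D$. The soft margin stays at least $\kappa/4$, so by (1) the process reaches a solution. The soft margin never exceeds $\alpha^{-1/2}$, so at most $\eta N$ flips are made in total.

The resulting solutions lie within distance $DN$ of $w$, and each arises from at most $e^{NH(\eta)}$ configurations $w'$. Their number is at least
$$\exp\{N[H(D)-H(2\eta)-H(\eta)-o(1)]\}.$$
Since $\eta=\alpha^{-1/2}e^{-\kappa^2/(256D)}$, the theorem follows. ∎

## Appendix D. Traps: proof of Theorem 4

We use the following theorem of Abbe et al. (2021). If $\alpha<-\ln2/\ln\mathbb P(|Z|\le\delta)$, with $Z$ standard normal, then w.h.p. some $w$ has $|h_\mu(w)|\le\delta$ for all $\mu$. For small $\alpha$ we may take $\delta=\alpha$. Let $w^\circ$ be the first such configuration in lexicographic order.

Put $\Lambda=\ln(1/\alpha)$ and $r=\alpha\Lambda^{-3/2}$. In this appendix $o(\cdot)$ refers to $\alpha\to0$. In particular $H(r)+r=o(\alpha)$.

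*The ball around $w^\circ$ is at chance level.* Condition on the patterns up to sign. This determines $w^\circ$ and leaves the signs independent and uniform. A given $w$ then misclassifies fewer than $0.49M$ patterns with probability at most $e^{-cM}$. A union bound shows that w.h.p. no $w$ within distance $rN$ of $w^\circ$ does so.

*Its boundary is a barrier.* Fix $v\in\{0,\pm2\}^N$ with $\lfloor rN\rfloor$ nonzero entries. For large $N$, each pattern satisfies $\xi^\mu\cdot v/\sqrt N\le-2\sqrt r$ with probability at least $0.15$. There are at most $e^{N(H(r)+r)}$ such vectors. By Hoeffding's inequality, w.h.p. each of them has at least $M/10$ such patterns.

At distance $\lfloor rN\rfloor$ from $w^\circ$, a tenth of the stabilities are therefore at most $\alpha-2\sqrt r$. For $\gamma\ge\gamma_0$, the soft margin there is at most $\alpha-2\sqrt r+\gamma_0^{-1}\ln10\le-\sqrt r$.

*The descent cannot cross it.* Its soft margin starts at $-\alpha$ or above, and flips do not decrease it. By (2), (3) and Lemma 2(a), the doublings cost at most
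$$\sum_j\gamma_j^{-1}\ln(2+4\sqrt\alpha\,\gamma_j)\le C\sqrt\alpha\,\frac{\ln\Lambda}\Lambda=o(\sqrt r).$$
So the boundary is never reached.

For the cross-entropy, $\gamma^{-1}\langle\ell(\gamma h)\rangle$ is nonincreasing in $\gamma$, and hence along the whole descent. It starts at most at $\alpha+\gamma_0^{-1}\ln2=o(\sqrt r)$. On the boundary it is at least $(2\sqrt r-\alpha)/10$. ∎

## Appendix E. The cross-entropy loss

We write $x=\gamma h$, $\delta=2\gamma/\sqrt N$ and $\sigma=-\ell'=1/(1+e^x)$. Throughout, $\gamma\le2\ln^2N$, so $\delta\to0$.

### E.1 Proof of Theorem 5

Let $0\le\varepsilon\le1$ and $s=-\psi'=\sigma(1+2\varepsilon\ell)$. This function is positive and decreasing, with $|s'|\le3s$ and $s\le2\psi$. For $x\ge0$ it satisfies $s\le3e^{-x}$. For $\varepsilon>0$ we also have
$$\psi(2x)\le8\,s(x)^2/\varepsilon.\tag{8}$$
Indeed, for $x\ge0$ we have $\psi(2x)\le2e^{-2x}\le8\sigma^2$. For $x<0$, use $\ell(2x)\le2\ell(x)$ and $\sigma\ge1/2$ to get $\psi(2x)\le(1+2\varepsilon\ell)^2/\varepsilon\le4s^2/\varepsilon$.

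Put $g=\langle s\,\xi\rangle$ and $G=\langle s^2\rangle^{1/2}$. By Taylor's formula, flipping $w_i$ changes the loss by at most $\delta w_ig_i+3\delta^2\langle s\rangle$. At a local minimum, therefore, $|g_i|\le w_ig_i+6\delta\langle s\rangle$. Summing over $i$ and applying Lemma 2(b) gives
$$\frac G{2\sqrt\alpha}\le\langle sh\rangle+12\gamma\langle s\rangle.\tag{9}$$

Let $a=1/(384\alpha)>26$. At $\gamma_0$, (9) and $\langle s\rangle\le G$ give $\langle sx\rangle\ge2aG$. On the other hand, $sx\le as+3ae^{-a}$ for every $x$. Hence $G\le3e^{-a}$. Every misclassified pattern has $s\ge1/2$, so the fraction of errors is at most $4G^2$. Taking $\varepsilon=0$ proves (a).

For (b), let $L_j$ be the loss of $w^j$ at $\gamma_j$. By (8), $L_1\le72e^{-2a}/\varepsilon$. Since $s$ is decreasing, Chebyshev's sum inequality gives $\langle sh\rangle\le\langle s\rangle\langle h\rangle\le\langle s\rangle\alpha^{-1/2}$. So (9) gives $G\le5\cdot2^jL_j$ at stage $j$, and (8) gives
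$$L_{j+1}\le200\cdot4^jL_j^2/\varepsilon .$$
Thus $z_j=200\cdot4^{j+1}L_j/\varepsilon$ satisfies $z_{j+1}\le z_j^2$. Since $\varepsilon\ge e^{-a/4}$, we have $z_1\le230400\,e^{-3a/2}\le e^{-a}$. It follows that $L_j\le e^{-a2^{j-1}}=e^{-\gamma_j/(16\sqrt\alpha)}$. Finally, $\ell(\gamma_jh_\mu)\le ML_j$ for every $\mu$, which gives the stated margin. ∎

### E.2 Proof of Theorem 6

By symmetry, assume that all weights start at $+1$. The algorithm makes $n<N/2$ steps. Write
$$L=\langle\ell\rangle,\qquad X=-\gamma^{-1}\ln L,\qquad G=\langle\sigma^2\rangle^{1/2},\qquad\rho=G/L .$$
Let $\rho_i$ be the value of $\rho$ at $\gamma_i$, just before weight $i$ is considered.

Let $\mathbb E_i$ denote expectation given the row sums of the pattern matrix and its columns before $i$. These determine the current stabilities. Under this conditioning the entries $\xi^\mu_i$ are independent, with means $m_{\mu i}=(N-i+1)^{-1}\sum_{k\ge i}\xi_k^\mu$.

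The variables $R_\mu=\sqrt N\max_{i\le n}|m_{\mu i}|$ are independent, and the maximal Hoeffding inequality gives $\mathbb P(R_\mu>t)\le2e^{-t^2/8}$. So $\langle e^{R^2/32}\rangle\le C$ w.h.p. On this event $\langle R^2\rangle\le C$ and all $|m_{\mu i}|\le1/2$. By Jensen's inequality, every nonempty set $S$ of patterns also satisfies
$$\sum_{\mu\in S}R_\mu\le C\,\omega(S),\qquad\text{where }\omega(S)=|S|\sqrt{\ln(eM/|S|)} .$$

**Errors remain shallow.** Let $I_i$ indicate a flip at step $i$, and put $V_i=I_i\sum_{\mu\in S}(\xi_i^\mu-m_{\mu i})$. The initial stabilities are bounded in absolute value by $R_\mu$. Hence after $k$ steps,
$$\sum_{\mu\in S}h_\mu\ge-2\sum_{\mu\in S}R_\mu-\frac2{\sqrt N}\sum_{i\le k}V_i .$$
The indicator $I_i$ is nonincreasing in each $\xi^\mu_i$, so $\mathbb E_iV_i\le0$. Also, $|V_i|$ is bounded by the absolute value of a conditionally subgaussian variable with variance proxy $|S|$. Therefore $\mathbb E_ie^{tV_i}\le e^{Ct^2|S|}$ for $t\ge0$.

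By the maximal inequality for supermartingales, $\max_k\sum_{i\le k}V_i\le C\sqrt N\,\omega(S)$ except with probability $(eM/|S|)^{-3|S|}$. A union bound over $S$ shows that w.h.p. $\sum_{\mu\in S}h_\mu\ge-C\omega(S)$ for all $S$ and at all steps.

Take $S$ to be the set of errors, which has size at most $4G^2M$. This gives
$$\langle h_-\rangle\le CG^2\sqrt{\ln(e/G^2)}\le CG\le C.\tag{10}$$

**The gain from a flip.** Let $\Delta_i$ be the change of $X$ under the proposed flip. We have $\ell''\le\sigma\le\ell$, so $|\Delta_i|\le2/\sqrt N$, and Taylor's formula gives
$$\Delta_i\ge-\frac{2\langle\sigma\xi_i\rangle}{\sqrt N\,L}-\frac{4\gamma_i}N .$$
The centered sum $\langle\sigma(\xi_i-m_i)\rangle$ has conditional variance at least $3G^2/(4M)$ and fourth moment at most $CG^4/M^2$. Its negative part therefore has mean at least $cG/\sqrt M$. The bias satisfies $|\langle\sigma m_i\rangle|\le CG/\sqrt N$. For small $\alpha$ we conclude that
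$$\mathbb E_i(\Delta_i)_+\ge\frac{y_i}N,\qquad y_i=\Big(\frac{c\rho_i}{\sqrt\alpha}-4\gamma_i\Big)_+ .$$
For $Z\in[0,1]$ we have $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Applying this successively to $Z=\sqrt N(\Delta_i)_+/2$ shows that w.h.p. the flips raise $X$ by at least $\frac1{2N}\sum_iy_i-o(1)$ in total.

**The cost of raising the norm.** Considering the two signs of $x$ separately gives
$$x\sigma\ge-\ell\ln\sigma-2\ell,\qquad \ell\le2\sigma+x_- .$$
The first inequality, followed by Jensen's inequality with weights $\ell/L$, yields
$$-\gamma^2\partial_\gamma X=-\ln L-\frac{\langle x\sigma\rangle}L\le2+\ln\frac{\langle\ell\sigma\rangle}{L^2}.$$
The second gives $\langle\ell\sigma\rangle\le2G^2+\gamma\langle h_-\rangle$. By Lemma 2(a) and (10),
$$\ln(1/G)\le\langle\ln(1/\sigma)\rangle\le1+\gamma\langle h_+\rangle\le C\gamma/\sqrt\alpha .$$
Using (10) again, we obtain $\langle\ell\sigma\rangle/L^2\le C\rho^2\gamma^2/\alpha$.

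At each step $1/\gamma$ decreases by $2/N$. Meanwhile $\rho$ changes by a factor $1+o(1)$, because $|h_\mu|\le\sqrt N$. For small $\alpha$ we also have $\rho_i\le y_i+4\gamma_i$. Raising the norm to $\gamma_i$ therefore lowers $X$ by at most
$$\frac2N\ln\frac{C\rho_i^2\gamma_i^2}\alpha\le\frac1N\Big(\frac{y_i}4+C\ln\frac{\gamma_i}\alpha\Big).$$

**The balance.** Initially $\gamma=1$ and $X\ge-C$, by (10). Since $N^{-1}\sum_i\ln\gamma_i\le C$, the final value satisfies
$$X\ge\frac1{4N}\sum_iy_i-C\ln(1/\alpha).$$
For $i\le N/4$ we have $\gamma_i\le2$, so $L\le2G+2\langle h_-\rangle\le CG$. Hence $y_i\ge c/\sqrt\alpha-8$ for these steps, and the final $X$ is at least $c/\sqrt\alpha$ for small $\alpha$. Since $\ell(\gamma_nh_\mu)\le Me^{-\gamma_nX}$ and $\gamma_n\ge\ln^2N$, every stability is at least $X-o(1)$. ∎

## References

- Abbe, E., Li, S., Sly, A. (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS.
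- Abbe, E., Li, S., Sly, A. (2022). Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. STOC.
- Baldassi, C., Lauditi, C., Malatesta, E. M., Perugini, G., Zecchina, R. (2021). Unveiling the structure of wide flat minima in neural networks. Phys. Rev. Lett. 127, 278301.
- Baldassi, C., Pittorino, F., Zecchina, R. (2019). Shaping the learning landscape in neural networks around wide flat minima. arXiv:1905.07833.
- Bansal, N., Spencer, J. (2020). On-line balancing of random inputs. Random Struct. Algorithms 57, 879.
- Barbier, D. (2026). When low-loss paths make a binary neuron trainable. arXiv:2601.23241.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Gamarnik, D., Kızıldağ, E. C., Perkins, W., Xu, C. (2022). Algorithms and barriers in the symmetric binary perceptron model. arXiv:2203.15667.
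- Gong, S., Li, S. (2026). Strong freezing in binary perceptron models. arXiv:2610.06275.
- Horner, H. (1992). Dynamics of learning for the binary perceptron problem. Z. Phys. B 86, 291.
- Huang, B., Sellke, M., Sun, N. (2026). Algorithmic threshold for high-dimensional projection pursuit I. arXiv:2608.29416.
- Huang, H., Kabashima, Y. (2014). Origin of the computational hardness for learning with binary synapses. Phys. Rev. E 90, 052813.
- Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. Phys. Rev. Lett. 78, 2690.
- Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41, 334.
- Kim, J. H., Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. J. Comput. Syst. Sci. 56, 223.
- Li, S., Schramm, T., Zhou, K. (2024). Discrepancy algorithms for the binary perceptron. arXiv:2408.00796.
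- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., Wu, D. X. (2024). Locally stationary distributions. FOCS.
- Lyu, K., Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Perkins, W., Xu, C. (2021). Frozen 1-RSB structure of the symmetric Ising perceptron. STOC.
- Szarek, S. J. (1976). On the best constants in the Khinchin inequality. Studia Math. 58, 197.
- Zhang, D., Sun, H. (2026). The regular algorithmic capacity of the binary perceptron. arXiv:2612.20896.
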